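\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gdiam}{gdiam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Fluctuations of Random Shadows of Fixed Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Black and Criado bounded the expected number of vertices of a random planar projection, or shadow, of a polytope in $\R^n$ by $O(\sqrt n)$ times the ratio of its geometric diameter to its shortest edge. We ask how far a single random shadow can stray from the average. We prove that their bound holds for the $L^4$ norm, and that it fails exponentially for the $L^p$ norm for every $p>4$, already in $\R^3$. We work with the length of the edge path that projects onto the boundary of the shadow. For every polytope, up to absolute constants, its fourth moment is at most the fourth power of its mean, and its variance is at most its mean times the geometric diameter. The variance bound is tight for regular simplices, and it shows that the bound of Black and Criado holds with probability $1-O(1/\sqrt n)$. For lattice polytopes in $[0,k]^n$, we bound all moments.
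\end{abstract}

\maketitle

\section{Introduction}

Projecting a polytope linearly onto a plane produces a polygon called a shadow. The boundary of a generic shadow lifts to a closed path in the graph of the polytope, and the shadow simplex method of Gass and Saaty \cite{GassSaaty} walks along such paths. For this reason, sizes of shadows drive the average case and smoothed analyses of the simplex method \cite{Borgwardt,SpielmanTeng,KelnerSpielman}. They also give lower bounds in algebraic complexity \cite{NewtonShadows}.

In \cite{BlackCriado}, Black and Criado fixed a polytope $P\subseteq\R^n$ and chose the plane uniformly at random. They showed that the number $s$ of vertices of the shadow satisfies
\begin{equation}\label{eq:BC}
\frac{2\gdiam(P)}{M}\le \E[s]\le O(\sqrt n)\,\frac{\gdiam(P)}{m},
\end{equation}
where $\gdiam(P)$ is the geometric diameter and $m$ and $M$ are the shortest and longest edge lengths. For lattice polytopes in $[0,k]^n$ this gives $\E[s]=O(nk)$, and they concluded that sampling is a poor way to find large shadows. An expectation says little about a single sample, however. We therefore ask: \emph{which moments of $s$ obey the upper bound in \eqref{eq:BC}, and when is one random shadow close to the average?}

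Fluctuations are well understood for several kinds of random polytopes. There are variance estimates and central limit theorems for Gaussian polytopes \cite{HugReitzner,BaranyVu,CalkaYukich}, and concentration and limit theorems for shadows of polytopes built from random points on a sphere \cite{Bonnet,JuhnkePoullot}. These results use the independence of the points, which has no counterpart for a general fixed polytope. For sets of lattice points there are moment bounds on the number of Pareto optima \cite{RoglinTeng,BrunschRoglin}, which we discuss below. In convex geometry, McMullen asked whether almost all shadow boundaries of a convex body have finite measure. This was proved by Steenaerts \cite{Steenaerts} for projections to hyperplanes, and by Jottrand, Larman, and Mani \cite[Chapter 1]{Jottrand} in general. We know of no earlier bounds beyond the first moment that apply to arbitrary polytopes or convex bodies.

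We call the closed edge path of $P$ that projects onto the boundary of the shadow the \textbf{shadow path}. It has $s$ edges, and we write $L$ for its Euclidean length in $\R^n$, so that $ms\le L\le Ms$. Throughout, the plane is uniformly random, $n\ge2$, polytopes have at least two vertices, and a segment counts as a polygon with two edges. The letter $C$ denotes absolute constants that may change from line to line.

\begin{theorem}\label{thm:fourth}
For every polytope $P\subseteq\R^n$ we have $\E[L^4]^{1/4}\le C\,\E[L]$. Consequently,
\[\E[s^4]^{1/4}\le C\sqrt n\,\frac{\gdiam(P)}{m}.\]
\end{theorem}

Thus a shadow exceeds the upper bound in \eqref{eq:BC} by a factor $t$ with probability $O(t^{-4})$. As in \cite{KelnerSpielman,BlackCriado}, we compare the path with the perimeter of the shadow. Those papers look at one edge at a time. We look at triples of edges, weighted so that the expected sum can be estimated by integrating by parts. The exponent $4$ that results is best possible.

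\begin{theorem}\label{thm:tight}
For every integer $r\ge2$ there is a polytope $Q_r\subseteq\R^3$ with $m\ge1$ and $\gdiam(Q_r)\le 2r+4$ such that
\[\Pr[s\ge 2^r]\ge\frac{2^{-4r}}{Cr^2}.\]
In particular, for each $p>4$ the moments $\E[s^p]$ and $\E[L^p]$ grow exponentially in $r$, while $\E[L]=O(r)$.
\end{theorem}

Although the tail can be heavy, the fluctuations are no larger than those of a sum of independent nonnegative terms, each at most $\gdiam(P)$.

\begin{theorem}\label{thm:variance}
For every polytope $P\subseteq\R^n$ we have $\Var(L)\le C\gdiam(P)\,\E[L]$.
\end{theorem}

A random shadow of the regular simplex with $n$ vertices is, up to an affine map, the convex hull of $n$ Gaussian points in the plane. Its number of vertices has mean and variance both of order $\sqrt{\log n}$ \cite{RenyiSulanke,HugReitzner,BaranyVu,CalkaYukich}, so Theorem \ref{thm:variance} is tight for simplices. In general, it turns bounds on the expectation into bounds that hold with high probability.

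\begin{cor}\label{cor:whp}
Let $P\subseteq\R^n$ be a polytope and let $\varepsilon>0$.
\begin{itemize}
\item[(i)] With probability at least $1-C/(\varepsilon^2\sqrt n)$, we have $s\le(\sqrt{2\pi}+\varepsilon)\sqrt n\,\gdiam(P)/m$.
\item[(ii)] If $P$ is a lattice polytope in $[0,k]^n$, then $s\le(2+\varepsilon)nk$ with probability at least $1-C/(\varepsilon^2\sqrt n)$.
\item[(iii)] If all edges of $P$ have the same length $m$, then $\Var(s)\le C\,\E[s]\gdiam(P)/m$.
\end{itemize}
\end{cor}

For $k=1$, the cube shows that the constant $2$ in (ii) is optimal. Part (iii) covers all matroid base polytopes. It shows that $s/\E[s]\to1$ in probability along any sequence of polytopes with equal edge lengths for which the ratio of $\E[s]$ to the lower bound in \eqref{eq:BC} tends to infinity.

The polytopes $Q_r$ have long edges, but some of their nonadjacent vertices are very close together. For lattice polytopes, which have no such vertices, there is no critical exponent.

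\begin{theorem}\label{thm:lattice}
Let $k\ge1$ be an integer.
\begin{itemize}
\item[(i)] For every lattice polytope in $[0,k]^n$ and every integer $p\ge1$, we have $\E[s^p]^{1/p}\le Cn(k+1)^{2p}$.
\item[(ii)] For every integer $1\le d\le n/3$, some lattice polytope in $[0,k]^n$ has $\Pr[s\ge(k+1)^d]\ge(k+1)^{-Cd^2}$.
\end{itemize}
\end{theorem}

Suppose that $t=(k+1)^d$ with $8\le d\le n/3$ and $t\ge(Cn)^2$. Markov's inequality with $p=\lfloor d/8\rfloor$ then gives $\Pr[s\ge t]\le(k+1)^{-d^2/64}$. So for such $t$, the largest value of $\Pr[s\ge t]$ over lattice polytopes in $[0,k]^n$ is $\exp(-\Theta(\log^2t/\log(k+1)))$.

The closest earlier result to Theorem \ref{thm:lattice} is due to Brunsch and R\"oglin \cite[Theorem 4]{BrunschRoglin}, who built on \cite{RoglinTeng,MoitraODonnell}. For fixed $p$, $k$, and noise level, they bound the $p$th moment of the number of Pareto optima of a smoothed problem with two objectives by $O(n^{2p})$. Every vertex of a shadow is Pareto optimal for some choice of signs, so polynomial moments were already known in their model. We borrow from this line of work the idea of exposing all but a few coordinates. What is new in Theorem \ref{thm:lattice} is the optimal power of $n$, the explicit dependence on $p$, and the matching tail estimate.

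In Section \ref{sec:fourth} we prove the fourth moment bound, extend it to convex bodies, and show that it is tight. Section \ref{sec:variance} treats the variance, and Section \ref{sec:lattice} treats lattice polytopes.

\section{Fourth Moments for Bounded Geometric Diameter and Edge Lengths}\label{sec:fourth}

Let $G$ and $G'$ be independent standard Gaussian vectors in $\R^n$, and let $\Pi(\by)=(\ip G\by,\ip{G'}\by)$. This map differs from the orthogonal projection to a uniformly random plane by an invertible linear map of the plane, so we may use it to study $s$ and $L$. Put
\[\bc_\theta=G\cos\theta+G'\sin\theta,\qquad \dot\bc_\theta=-G\sin\theta+G'\cos\theta.\]
Each pair $(\bc_\theta,\dot\bc_\theta)$ has the law of $(G,G')$, so the process $\bc_\theta$ is stationary.

Almost surely, $\bc_\theta$ is maximized over $P$ at a single vertex except at $s$ angles $\theta_1<\dots<\theta_s$ in $(0,2\pi)$, which we call crossings. At $\theta_a$ the optimal face is an edge $e_a$. Let $\bv_a$ be the step from the old optimal vertex to the new one, and let $\lambda_a=|\Pi(\bv_a)|>0$. Then
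\begin{equation}\label{eq:sine}
\ip{\bv_a}{\bc_\theta}=\lambda_a\sin(\theta-\theta_a).
\end{equation}
For an open interval $I$ of angles, let $L(I)$ and $F(I)$ be the sums of $|\bv_a|$ and of $\lambda_a$ over the crossings in $I$. The sums over all crossings are $L$ and the perimeter $F$ of $\Pi(P)$.

In this section and the next, we translate $P$ so that $\mathbf 0$ is a vertex. We write
\[D=\gdiam(P),\qquad h(\bc)=\max_{\by\in P}\ip\bc\by,\qquad w=w(P)=\E[h(G)].\]
The first moments are well known. We derive them from the Gaussian form of the independence lemma of \cite{BlackCriado}.

\begin{lem}\label{lem:mean}
We have $D/\sqrt{2\pi}\le w\le\sqrt nD/2$. If $I$ has length $\alpha$, then $\E[F(I)]=\alpha w$ and $\E[L(I)]=\sqrt{2/\pi}\,\alpha w$. In particular, $\E[L]=2\sqrt{2\pi}\,w$.
\end{lem}

\begin{proof}
The bounds on $w$ hold because $P$ contains a segment of length $D$ and $h(G)+h(-G)\le D|G|$. Cauchy's formula $F=\int_0^{2\pi}h(\bc_\theta)\,d\theta$ gives $\E[F]=2\pi w$. The number of crossings at an edge with unit direction $\bu$ depends only on the direction of $\Pi(\bu)$ and on the components of $G$ and $G'$ orthogonal to $\bu$. These are independent of $|\Pi(\bu)|$, which has mean $\sqrt{\pi/2}$. Hence $\E[F]=\sqrt{\pi/2}\,\E[L]$. The formulas for $I$ follow by stationarity.
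\end{proof}

A long path with a small perimeter must contain many edges that $\Pi$ shrinks severely. We detect these edges with the weights $q_a=|\bv_a|^2/\lambda_a$ and the sum
\[J(I)=\sum_{a<i<b}q_a\lambda_iq_b,\]
taken over triples of crossings in $I$.

\begin{lem}\label{lem:blocks}
Either $L(I)\le 8D$ or $L(I)^4\le8^4F(I)J(I)$.
\end{lem}

\begin{proof}
Suppose that $L(I)>8D$. Each edge then has length less than $L(I)/8$, so we can greedily split the crossings in $I$ into four consecutive blocks, each of total length at least $L(I)/8$. Let $L_j$, $F_j$, and $W_j$ be the sums of $|\bv_a|$, $\lambda_a$, and $q_a$ over block $j$. By Cauchy--Schwarz, $L_j^2\le F_jW_j$. If $F_3\le F_2$, then
\[L_1^2L_3^2\le F_1W_1F_3W_3\le F_1\cdot W_1F_2W_3\le F(I)J(I).\]
Otherwise, $L_2^2L_4^2\le F_4\cdot W_2F_3W_4\le F(I)J(I)$.
\end{proof}

To estimate $\E[J(I)]$, we smooth the support function. Fix $\eta>0$, let $\xi$ be another standard Gaussian vector, and define
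\[h_\eta(\bc)=\E[h(\bc+\eta\xi)],\qquad \bx=\nabla h_\eta,\qquad H=\nabla^2h_\eta,\qquad\mu=\tr H.\]
The point $\bx(\bc)$ is the average of the optimal vertex for $\bc+\eta\xi$. So it lies in $P$, and all derivatives of $\bx$ are bounded. For an edge $e$, let $|e|$ be its length, $\bu_e$ a unit direction, and $N_e\subseteq\bu_e^\perp$ its normal cone. The gradient of $h$ is piecewise constant and jumps by $|e|\bu_e$ when $N_e$ is crossed in the direction $\bu_e$. Convolving with the density of $\eta\xi$ gives
\begin{equation}\label{eq:hessian}
H=\sum_e\mu_e\bu_e\bu_e^\intercal,\qquad
\mu_e(\bc)=\frac{|e|}{\eta\sqrt{2\pi}}\exp\left(-\frac{\ip{\bu_e}\bc^2}{2\eta^2}\right)\Pr\big[(\bc+\eta\xi)^\perp\in N_e\big],
\end{equation}
where $\perp$ denotes projection to $\bu_e^\perp$. In particular, $\mu=\sum_e\mu_e$ and each $\mu_e$ is nonnegative.

We record two consequences of the definition. For $\sigma>0$, Gaussian integration by parts gives
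\begin{equation}\label{eq:mumean}
\E[\mu(\bc+\sigma\xi)]=\sigma^{-1}\,\E[\ip{\bx(\bc+\sigma\xi)}\xi]\le w/\sigma.
\end{equation}
Next, write $\bx_\eta$ to show the dependence on $\eta$. Since $h$ is homogeneous, $\bx_\eta(t\bc)=\bx_{\eta/t}(\bc)$. Differentiating at $t=1$ and using the heat equation $\partial_\eta\bx_\eta=\eta\Delta\bx_\eta=\eta\nabla\mu$, we obtain
\begin{equation}\label{eq:euler}
H(\bc)\bc=-\eta^2\nabla\mu(\bc).
\end{equation}
The shadow path is recovered as the smoothing disappears.

\begin{lem}\label{lem:limit}
Almost surely, the following holds for all sufficiently short closed intervals $U_a$ centered at $\theta_a$. As $\eta\to0$, the distance from $\bx(\bc_\theta)$ to $e_a$ tends to zero uniformly on $U_a$, and the measure $\mu_{e_a}(\bc_\theta)\,d\theta$ on $U_a$ converges weakly to a point mass of weight $q_a$ at $\theta_a$.
\end{lem}

\begin{proof}
For objectives in a neighborhood of $\bc_{\theta_a}$, only the endpoints of $e_a$ can be optimal vertices. This proves the first claim. Since $\bc_{\theta_a}$ lies in the relative interior of $N_{e_a}$, the probability in \eqref{eq:hessian} tends to $1$ uniformly on $U_a$. By \eqref{eq:sine}, $\ip{\bu_{e_a}}{\bc_\theta}$ vanishes at $\theta_a$ with derivative $\pm\lambda_a/|\bv_a|$. So the remaining factor in \eqref{eq:hessian} concentrates at $\theta_a$ with mass $|\bv_a|^2/\lambda_a$.
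\end{proof}

We will also need to control correlations between different angles. For a function $f$ on $\R^n$ with scalar, vector, or matrix values, let $\|f\|^2=\E[|f(G)|^2]$, using the Frobenius norm for matrices. Let $f_j$ be the component of $f$ of degree $j$ in the Hermite expansion. For smooth $f$ with bounded derivatives, we use the standard identities (see \cite{Janson})
\[\E[\ip{f(\bc_0)}{f(\bc_\phi)}]=\sum_j\|f_j\|^2\cos^j\phi,\qquad\|(\nabla f)_{j-1}\|^2=j\|f_j\|^2,\qquad(\Delta f-\bc\cdot\nabla f)_j=-jf_j.\]

\begin{lem}\label{lem:noise}
For $t>0$, let $B(t)=\sum_{j\ge0}e^{-t(j+1)}\|H_j\|^2$. Then
\[\sum_{j\ge1}e^{-tj}\|\mu_j\|^2\le B(t)\le\min\left(\frac{D^2}t,\frac{Dw}{\sqrt t}\right).\]
In particular, $\E[\mu(\bc_0)\mu(\bc_\phi)]\le w^2+\sqrt2Dw/\phi$ for $0<\phi<\pi/2$.
\end{lem}

\begin{proof}
Since $H=\nabla\bx$, we have $B(t)=\sum_jje^{-tj}\|\bx_j\|^2$. By \eqref{eq:euler}, $\Delta\bx-H\bc=(1+\eta^2)\nabla\mu$. Comparing components of degree $j$ gives $(j+1)\|\mu_{j+1}\|^2\le j^2\|\bx_j\|^2$, which implies the first inequality.

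Choose $\phi\in(0,\pi/2)$ with $\cos\phi=e^{-t}$, so that $\phi\le\sqrt{2t}$. From $ye^{-y}\le1-e^{-y}$ we get
\[tB(t)\le\sum_j(1-e^{-tj})\|\bx_j\|^2=\tfrac12\E\big[|\bx(\bc_0)-\bx(\bc_\phi)|^2\big].\]
The distance on the right is at most $D$. By \eqref{eq:hessian} and \eqref{eq:mumean}, its mean is at most $\int_0^\phi\E[|H(\bc_\theta)\dot\bc_\theta|]\,d\theta\le\phi w$. This proves both bounds on $B(t)$. The last claim follows because $\mu_0=\E[\mu(G)]\le w$.
\end{proof}

We can now prove the main estimate.

\begin{lem}\label{lem:triple}
If $I$ has length $\alpha\le\pi/4$, then $\E[J(I)]\le C\alpha w(\alpha w+D)^2$.
\end{lem}

\begin{proof}
We may take $I=(0,\alpha)$. Define
\[J_\eta=\int_0^\alpha\!\!\int_0^\alpha\mu(\bc_\theta)\mu(\bc_{\theta+\phi})\,\frac{\ip{\bx(\bc_{\theta+\phi})-\bx(\bc_\theta)}{\bc_{\theta+\phi}-\bc_\theta}}{\sin\phi\cos\phi}\,d\phi\,d\theta.\]
The integrand is nonnegative because $h_\eta$ is convex.

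We first claim that $J(I)\le\liminf_{\eta\to0}J_\eta$ almost surely. Take disjoint intervals $U_a\subseteq I$ as in Lemma \ref{lem:limit}. For $a<b$, $\theta\in U_a$, and $\theta'\in U_b$, we have uniformly
\[\bx(\bc_{\theta'})-\bx(\bc_\theta)=t\bv_a+\sum_{a<i<b}\bv_i+t'\bv_b+o(1)\]
for some $t,t'\in[0,1]$. By \eqref{eq:sine}, $\ip{\bv_i}{\bc_{\theta'}-\bc_\theta}=\lambda_i(\sin(\theta'-\theta_i)-\sin(\theta-\theta_i))$. This is nonnegative for $i=a,b$ because sine is increasing on $[-\pi/4,\pi/4]$. For $a<i<b$ it is at least $\lambda_i\sin(\theta'-\theta)$ by subadditivity of sine. Hence the region where $\theta\in U_a$ and $\theta+\phi\in U_b$ contributes at least $q_aq_b\sum_{a<i<b}\lambda_i-o(1)$ to $J_\eta$, which proves the claim. By Fatou's lemma, it suffices to bound $\E[J_\eta]$ uniformly in $\eta$.

By stationarity we may set $\theta=0$. The pair $(\bc_0,\bc_\phi)$ is exchangeable, so
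\begin{multline}\label{eq:exchange}
\E\big[\mu(\bc_0)\mu(\bc_\phi)\ip{\bx(\bc_\phi)-\bx(\bc_0)}{\bc_\phi-\bc_0}\big]\\
=2\,\E\big[\mu(G)\mu(\bc_\phi)\ip{\bx(G)}{(1-\cos\phi)G-\sin\phi\,G'}\big].
\end{multline}
The key point is that the term containing $G'$ is an exact derivative in $\phi$. Let $\by(\phi)=\E[\bx(\bc_\phi)\mid G]$, which is a point of $P$. Integration by parts in $G'$ shows that
\[\E[H(\bc_\phi)G'\mid G]=\sin\phi\;\E[\nabla\mu(\bc_\phi)\mid G]=\E[\mu(\bc_\phi)G'\mid G].\]
Since $\cos\phi\,\dot\bc_\phi=G'-\sin\phi\,\bc_\phi$, it follows from \eqref{eq:euler} that
\[\cos\phi\;\by'(\phi)=\E[H(\bc_\phi)(G'-\sin\phi\,\bc_\phi)\mid G]=(1+\eta^2)\,\E[\mu(\bc_\phi)G'\mid G].\]
We substitute this into \eqref{eq:exchange}, divide by $\sin\phi\cos\phi$, and integrate to find
\begin{equation}\label{eq:identity}
\begin{split}
\frac{\E[J_\eta]}{2\alpha}={}&\int_0^\alpha\frac{1-\cos\phi}{\sin\phi\cos\phi}\,\E\big[\mu(G)\mu(\bc_\phi)\ip{\bx(G)}G\big]\,d\phi\\
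&+\frac{\E\big[\mu(G)\ip{\bx(G)}{\by(0)-\by(\alpha)}\big]}{1+\eta^2}.
\end{split}
\end{equation}
The second term is at most $D^2\,\E[\mu(G)]\le D^2w$.

For the first term, let $f=\max(h-w,0)$, so that $\ip{\bx(G)}G\le w+f(G)$. Both $h$ and $f$ are $D$-Lipschitz, and the Gaussian Poincar\'e inequality gives $\E[f(G)^2]\le\Var(h(G))\le D^2$. Integrating by parts once more, with all functions evaluated at $G$,
\[\E[\mu f]=\E[f\ip\bx G-\ip{\nabla f}\bx]\le\E[f(w+f)]+D^2\le wD+2D^2\le CwD.\]
By \eqref{eq:mumean}, $\E[\mu(\bc_\phi)\mid G]\le w/\sin\phi$. Together with Lemma \ref{lem:noise}, this gives
\[\E\big[\mu(G)\mu(\bc_\phi)\ip{\bx(G)}G\big]\le w\,\E[\mu(G)\mu(\bc_\phi)]+\frac w{\sin\phi}\E[\mu f]\le w^3+\frac{Cw^2D}\phi.\]
The trigonometric factor in \eqref{eq:identity} lies between $0$ and $\phi$. Therefore $\E[J_\eta]\le C\alpha(\alpha^2w^3+\alpha w^2D+wD^2)$.
\end{proof}

These lemmas bound the mean of $L^4$ divided by the perimeter. To remove the perimeter without losing a factor that depends on the dimension, we use a known consequence of the majorizing measure theorem.

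\begin{theorem}[Talagrand {\cite{Talagrand87}, \cite[Section 2.1]{TalagrandBook}}]\label{thm:talagrand}
Let $X\subseteq\R^n$ be a finite set containing $\mathbf 0$, and let $w=\E[\max_{\by\in X}\ip G\by]$. There are vectors $\mathbf t_1,\mathbf t_2,\dots$ with $|\mathbf t_j|\le Cw/\sqrt{\log(j+1)}$ such that $X\subseteq\conv\{\mathbf 0,\mathbf t_1,\mathbf t_2,\dots\}$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:fourth}]
Split the circle into eight intervals $I_1,\dots,I_8$ of length $\pi/4$. Lemma \ref{lem:blocks} gives $L^4\le C(D^4+F\sum_iJ(I_i))$. By Lemmas \ref{lem:mean} and \ref{lem:triple}, every polytope therefore satisfies
\begin{equation}\label{eq:ratio}
\E\left[\frac{L^4}{F+w}\right]\le Cw^3.
\end{equation}

Apply Theorem \ref{thm:talagrand} to the vertices of $P$, discarding any $\mathbf t_j$ that is zero. Put
\[Z_j=\frac{|\Pi(\mathbf t_j)|}{|\mathbf t_j|},\qquad S=\sum_{j\ge1}\frac{e^{Z_j^2/4}}{(j+1)^2}\ge\frac14.\]
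Then $Z_j^2\le4\log S+8\log(j+1)\le(6S+8)\log(j+1)$. It follows that
\[F+w\le2\pi\sup_j|\Pi(\mathbf t_j)|+w\le CwS.\]

Let $A_j$ be the linear map that stretches $\mathbf t_j$ by $\sqrt2$ and fixes $\mathbf t_j^\perp$. The density of $(A_jG,A_jG')$ with respect to $(G,G')$ is $\frac12e^{Z_j^2/4}$. Projecting $P$ with $(A_jG,A_jG')$ gives the same polygon as projecting $A_jP$ with $(G,G')$, and $A_j$ does not shorten any edge. Also, $\sqrt2G$ has the law of $A_jG$ plus an independent centered Gaussian vector, so Jensen's inequality gives $w(A_jP)\le\sqrt2w$. Applying \eqref{eq:ratio} to each $A_jP$, we conclude that
\[\E[L^4]\le Cw\sum_{j\ge1}\frac1{(j+1)^2}\,\E\left[e^{Z_j^2/4}\frac{L^4}{F+w}\right]\le Cw^4.\]
Both claims now follow from Lemma \ref{lem:mean} and $s\le L/m$.
\end{proof}

Since the constant does not depend on the polytope, the bound passes to convex bodies. The shadow boundary of a convex body $\mathcal K$ consists of the points of $\mathcal K$ that project to the boundary of its shadow. For almost every plane, it is a closed curve that projects bijectively onto that boundary (see \cite{ELR} and \cite[Section 2.3]{Schneider}).

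\begin{cor}
The length $L(\mathcal K)$ of the shadow boundary of a convex body $\mathcal K\subseteq\R^n$ over a uniformly random plane satisfies $\E[L(\mathcal K)^4]\le Cw(\mathcal K)^4$.
\end{cor}

\begin{proof}
Take polytopes $P_i\subseteq\mathcal K$ converging to $\mathcal K$. Outside countably many open line segments, each point of the curve is a limit of points that uniquely maximize some $\bc_\theta$. So $L(\mathcal K)$ is the supremum of the lengths of inscribed polygons with such points as vertices. These vertices are limits of maximizers of the same objectives over $P_i$. Hence $L(\mathcal K)\le\liminf_iL(P_i)$, and Fatou's lemma applies.
\end{proof}

\subsection{Tightness in Dimension Three}

Both of our lower bounds place the vertices of the shadow near a parabola.

\begin{lem}\label{lem:parabola}
Let $T\ge2$ be an integer, and let $\by_j=(j/T,j^2/T^2)$ for $0\le j<T$. For each $j$, let $X_j$ be a nonempty finite set of points within distance $1/(5T^2)$ of $\by_j$. Then $\conv(\bigcup_jX_j)$ has at least $T$ vertices.
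\end{lem}

\begin{proof}
The linear functional with coefficients $(2j/T,-1)$ has norm at most $\sqrt5$. Its value at $\by_j$ exceeds its value at $\by_i$ by $(i-j)^2/T^2$. As $2\sqrt5<5$, it is strictly larger on $X_j$ than on every other $X_i$. So different values of $j$ give different vertices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tight}]
Let $T=2^r$. We assign heights to the points $\by_j$ like the marks on a ruler. Set $z_0=r+1$, and for $0<j<T$ let $2^{z_j-1}$ be the largest power of two dividing $j$. Define
\[Q_r=\conv\{(\by_j,\pm z_j):0\le j<T\}.\]
Then $\gdiam(Q_r)\le2(r+1)+\sqrt2\le 2r+4$.

The heights are integers, so to prove $m\ge1$ it suffices to rule out horizontal edges. By symmetry, consider the segment from $(\by_i,z)$ to $(\by_j,z)$, where $0<i<j$ and $z=z_i=z_j$. The index $\ell=i+2^{z-1}$ satisfies $i<\ell<j$ and $z_\ell>z$. The chords $[\by_0,\by_\ell]$ and $[\by_i,\by_j]$ of the parabola cross at a point $\by$. Since $z_0$ and $z_\ell$ both exceed $z$, the point $(\by,z)$ lies in the relative interior of a vertical segment in $Q_r$. Any face containing our horizontal segment must contain this vertical one, so the horizontal segment is not an edge.

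With probability at least $1/(Cr^2T^4)$, the kernel of $\Pi$ is spanned by a vector $(\mathbf a,1)$ with $|\mathbf a|\le1/(5(r+1)T^2)$. The shadow is then linearly equivalent to the convex hull of the points $\by_j\pm z_j\mathbf a$, so $s\ge T$ by Lemma \ref{lem:parabola}. Thus $\E[L^p]\ge\E[s^p]\ge2^{(p-4)r}/(Cr^2)$, while $\E[L]=O(r)$ by Lemma \ref{lem:mean}.
\end{proof}

\section{Concentration for Bounded Geometric Diameter}\label{sec:variance}

To bound the variance, we cut the circle of objectives into intervals that each carry expected length of order $D$. Lemma \ref{lem:triple} controls a single interval, and it remains to show that the intervals are weakly correlated. For this we use the smoothed length density
\[\Phi(\bc,\bg)=\sum_e\mu_e(\bc)\,|\ip{\bu_e}\bg|.\]
We state the required estimate, deduce the theorem from it, and then return to its proof.

\begin{lem}\label{lem:cov}
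For all $\eta>0$ and $\phi\notin\pi\mathbb Z$,
\[\big|\Cov\big(\Phi(\bc_0,\dot\bc_0),\Phi(\bc_\phi,\dot\bc_\phi)\big)\big|\le CD^{5/4}w^{3/4}|\sin\phi|^{-5/4}.\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:variance}]
Let $\nu=\lceil11w/D\rceil$ and $\alpha=\pi/\nu$. By Lemma \ref{lem:mean}, $\alpha\le\pi/4$ and $\alpha=\Theta(D/w)$. Split the circle into consecutive intervals $I_1,\dots,I_{2\nu}$ of length $\alpha$, so that
\[\Var(L)=\sum_{i,j}\Cov(L(I_i),L(I_j)).\]

Lemma \ref{lem:blocks} gives $L(I_i)^2\le8DL(I_i)+64\sqrt{F(I_i)J(I_i)}$. By Cauchy--Schwarz and Lemmas \ref{lem:mean} and \ref{lem:triple},
\[\E[L(I_i)^2]\le C\alpha w(\alpha w+D)\le CD^2.\]
Hence the $12\nu$ pairs with $i-j\equiv0,\pm1\pmod\nu$ contribute at most $C\nu D^2\le CDw$.

For the other pairs, let $L_\eta(I)=\int_I\Phi(\bc_\theta,\dot\bc_\theta)\,d\theta$. Since $|\ip{\bu_{e_a}}{\dot\bc_{\theta_a}}|=\lambda_a/|\bv_a|$, Lemma \ref{lem:limit} gives $L(I)\le\liminf_{\eta\to0}L_\eta(I)$. On the other hand, $\E[L_\eta(I_i)]=\sqrt{2/\pi}\,\alpha\,\E[\mu(G)]\le\E[L(I_i)]$. Fatou's lemma therefore yields
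\[\Cov(L(I_i),L(I_j))\le\liminf_{\eta\to0}\Cov(L_\eta(I_i),L_\eta(I_j)).\]
For these pairs, the difference between an angle in $I_i$ and an angle in $I_j$ is at distance at least $\alpha$ from $\pi\mathbb Z$. By Lemma \ref{lem:cov}, their total contribution is at most
\[CD^{5/4}w^{3/4}\int_\alpha^{\pi/2}(\sin\phi)^{-5/4}\,d\phi\le CD^{5/4}w^{3/4}\alpha^{-1/4}\le CDw.\]
Thus $\Var(L)\le CDw\le CD\,\E[L]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:whp}]
By Lemma \ref{lem:mean}, $\E[L]\le\sqrt{2\pi n}\,D$, and so $\Var(L)\le C\sqrt nD^2$. Chebyshev's inequality gives (i). For (ii), we have $m\ge1$, $D\le\sqrt nk$, and $w\le w([0,k]^n)=nk/\sqrt{2\pi}$. Hence $\E[L]\le2nk$ and $\Var(L)\le Cn^{3/2}k^2$, and Chebyshev's inequality applies again. In (iii), we have $L=ms$.
\end{proof}

We prove Lemma \ref{lem:cov} by a Hermite expansion, which is a familiar tool for crossings of Gaussian processes \cite{KratzLeon}. From now on, Hermite components and norms of functions of $(\bc,\bg)$ refer to the Gaussian measure on $\R^{2n}$. We first show that a rotation decorrelates functions whose degree comes mostly from $\bc$.

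\begin{lem}\label{lem:rotation}
Let $K\ge1$. Suppose that $f$ and $f'$ are Hermite components of degree $j$ on $\R^{2n}$, and that both have degree at most $K$ in $\bg$. Then
\[\big|\E[f(\bc_0,\dot\bc_0)f'(\bc_\phi,\dot\bc_\phi)]\big|\le4\exp\left(-\frac{j\sin^2\phi}{6K}\right)\|f\|\,\|f'\|.\]
\end{lem}

\begin{proof}
Assume that $\|f\|=\|f'\|=1$. Identify the Hermite components of degree $j$ isometrically with the symmetric tensors in $(\R^{2n})^{\otimes j}$, as in \cite[Chapter 4]{Janson}. The expectation becomes $\ip{R^{\otimes j}f}{f'}$, where $R$ is the rotation taking $(\bc_0,\dot\bc_0)$ to $(\bc_\phi,\dot\bc_\phi)$.

Let $A(\bc,\bg)=(\bc,\bg/2)$. The operator $(A^{-1})^{\otimes j}$ multiplies the part of Hermite degree $\ell$ in $\bg$ by $2^\ell$. Writing $R=A^{-1}(ARA)A^{-1}$, we see that $|\ip{R^{\otimes j}f}{f'}|\le4^K\|ARA\|_{\mathrm{op}}^j$. On each pair of coordinates, $ARA$ acts as
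\[\begin{pmatrix}\frac58\cos\phi&\frac12\sin\phi\\[2pt]-\frac12\sin\phi&\frac58\cos\phi\end{pmatrix}+\frac38\cos\phi\begin{pmatrix}1&0\\0&-1\end{pmatrix}.\]
The first matrix is a rotation scaled by at most $5/8$. So $\|ARA\|_{\mathrm{op}}\le\frac58+\frac38|\cos\phi|\le e^{-\sin^2\phi/6}$. We also have $|\ip{R^{\otimes j}f}{f'}|\le1$, and the lemma follows from $\min(1,y)\le y^{1/K}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cov}]
Expand $|y|=\sum_\ell\beta_\ell\psi_\ell(y)$ in the orthonormal Hermite polynomials of one variable. The odd coefficients vanish. For even $\ell\ge2$, two integrations by parts give
\[\beta_\ell^2=\frac2\pi\cdot\frac{\psi_{\ell-2}(0)^2}{\ell(\ell-1)}=\frac2\pi\cdot\frac{2^{2-\ell}}{\ell(\ell-1)}\binom{\ell-2}{\ell/2-1}\le C\ell^{-5/2}.\]
Let $\Phi^\ell(\bc,\bg)=\sum_e\mu_e(\bc)\psi_\ell(\ip{\bu_e}\bg)$, which has Hermite degree exactly $\ell$ in $\bg$. We group these functions dyadically:
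\[\Psi^1=\beta_0(\mu-\E[\mu(G)]),\qquad\Psi^K=\sum_{K/2<\ell\le K}\beta_\ell\Phi^\ell\quad\text{for }K=2,4,8,\dots\]
Then $\Phi-\E[\Phi]=\sum_K\Psi^K$, with convergence in mean square.

Fix $t>0$ and choose $\omega\in(0,\pi/2)$ with $\cos\omega=e^{-t}$. For unit vectors $\bu$ and $\bu'$, we have $\E[\psi_\ell(\ip\bu G)\psi_\ell(\ip{\bu'}G)]=\ip\bu{\bu'}^\ell$. So for even $\ell\ge2$,
\begin{align*}
\sum_je^{-tj}\|\Phi^\ell_j\|^2&=e^{-t\ell}\sum_{e,e'}\E[\mu_e(\bc_0)\mu_{e'}(\bc_\omega)]\ip{\bu_e}{\bu_{e'}}^\ell\\
&\le e^{-t}\sum_{e,e'}\E[\mu_e(\bc_0)\mu_{e'}(\bc_\omega)]\ip{\bu_e}{\bu_{e'}}^2\\
&=e^{-t}\,\E[\ip{H(\bc_0)}{H(\bc_\omega)}]=B(t).
\end{align*}
The inequality uses the fact that every $\mu_e$ is nonnegative. The components $\Phi^\ell_j$ are orthogonal for different $\ell$, and Lemma \ref{lem:noise} covers $K=1$. Hence, for every $K$,
\[\sum_je^{-tj}\|\Psi^K_j\|^2\le CK^{-3/2}B(t)\le CK^{-3/2}D^{5/4}w^{3/4}t^{-5/8}.\]
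In the last step we took the geometric mean of the two bounds in Lemma \ref{lem:noise}, with weights $1/4$ and $3/4$.

Now let $K'\le K$ and $t=\sin^2\phi/(6K)$. Rotations preserve the total Hermite degree, so Lemma \ref{lem:rotation} and Cauchy--Schwarz give
\begin{align*}
\big|\E[\Psi^K(\bc_0,\dot\bc_0)\Psi^{K'}(\bc_\phi,\dot\bc_\phi)]\big|&\le4\sum_je^{-tj}\|\Psi^K_j\|\,\|\Psi^{K'}_j\|\\
&\le CK^{-1/8}(K')^{-3/4}D^{5/4}w^{3/4}|\sin\phi|^{-5/4}.
\end{align*}
The same bound holds when $\Psi^K$ and $\Psi^{K'}$ change places. The sum over powers of two $K'\le K$ converges, which proves the lemma.
\end{proof}

\section{Higher Moments for Lattice Polytopes}\label{sec:lattice}

For lattice polytopes we can handle any number of edges at once. Many distinct edges must span a large subspace, and it is unlikely that many linearly independent edges all become short in the shadow.

\begin{proof}[Proof of Theorem \ref{thm:lattice}(i)]
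By stationarity and Minkowski's inequality, it suffices to count the crossings in $(-\pi/4,\pi/4)$. We rescale the objective to $G+uG'$ with $u\in(-1,1)$. By \eqref{eq:sine}, the numbers $\tau_a=\ip{G'}{\bv_a}$ are positive. Their sum telescopes and is at most $k\|G'\|_1$. Call a crossing short if $\tau_a\le1$. The number of other crossings is at most $k\|G'\|_1$, whose $p$th moment is at most $(Cnk\sqrt p)^p$.

Let $X$ be the number of short crossings, and let $Y$ be the number of ordered $p$-tuples of short crossings whose vectors $\bv_a$ are linearly independent. Distinct crossings have distinct vectors, since $\bv_a$ determines $u$. A subspace of dimension less than $p$ projects injectively onto some set of fewer than $p$ coordinates, so it contains at most $(2k+1)^{p-1}$ points of $\{-k,\dots,k\}^n$. Choosing a tuple one vector at a time, we find that
\[X\le(2k+1)^{p-1}+Y^{1/p}.\]
It is therefore enough to show that $\E[Y]\le n^p(k+1)^{2p^2}$.

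For any tuple counted by $Y$, there is a set $S$ of $p$ coordinates on which its vectors remain independent. Let $\by_i,\by_i'\in\{0,\dots,k\}^S$ be the restrictions of the old and new vertices at its $i$th crossing. There are at most $n^p(k+1)^{2p^2}$ choices for $S$ and these restrictions. We fix one choice and show that the expected number of tuples matching it is at most $1$.

Condition on $G'$ and on the coordinates of $G$ outside $S$. This determines the piecewise linear functions
\[f_\by(u)=\max\{\ip{G+uG'}{\mathbf z}-\ip{G_S}\by:\mathbf z\text{ is a vertex of }P\text{ with }\mathbf z_S=\by\}.\]
Put $g_i=f_{\by_i}-f_{\by_i'}$ and $Z_i=\ip{G_S}{\by_i'-\by_i}$. At a crossing, the endpoints of the edge are the only optimal vertices. So if the $i$th crossing of a matching tuple occurs at $u$, then $g_i(u)=Z_i$, and $g_i$ is linear near $u$ with slope in $[-1,0)$.

Let $n_i(z)$ count the points $u\in(-1,1)$ at which $g_i(u)=z$ and $g_i$ is locally linear with slope in $[-1,0)$. A change of variables gives $\int_\R n_i(z)\,dz\le2$. The vector $(Z_1,\dots,Z_p)$ is the image of $G_S$ under a nonsingular integer matrix, so its density is at most $(2\pi)^{-p/2}$. The conditional expectation of the number of matching tuples is thus at most
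\[\E\Big[\prod_{i=1}^pn_i(Z_i)\Big]\le\Big(\frac2{\sqrt{2\pi}}\Big)^p\le1.\qedhere\]
\end{proof}

\subsection{Lower Bounds from Digit Expansions}

Kortenkamp, Richter-Gebert, Sarangarajan, and Ziegler \cite{KRSZ} used binary expansions to construct $0/1$-polytopes with exponentially large shadows. We use their construction in base $k+1$ and estimate how often the large shadow appears.

\begin{proof}[Proof of Theorem \ref{thm:lattice}(ii)]
Let $T=(k+1)^d$. For $0\le j<T$, let $\mathbf z_j\in\{0,\dots,k\}^n$ list the $d$ digits of $j$ and then the $2d$ digits of $j^2$ in base $k+1$, followed by zeros. Let $P$ be the convex hull of these points. There are vectors $\mathbf a,\mathbf b\in[0,1]^n$ with $\ip{\mathbf a}{\mathbf z_j}=j/T$ and $\ip{\mathbf b}{\mathbf z_j}=j^2/T^2$ for all $j$.

Let $\varepsilon=1/(25dkT^2)$, and suppose that the first $3d$ coordinates of $G$ and $G'$ are within $\varepsilon$ of those of $\mathbf a$ and $\mathbf b$. Then $\Pi(\mathbf z_j)$ is within $3\sqrt2dk\varepsilon<1/(5T^2)$ of $(j/T,j^2/T^2)$, so $s\ge T$ by Lemma \ref{lem:parabola}. This event has probability at least $(\varepsilon/C)^{6d}\ge(k+1)^{-Cd^2}$.
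\end{proof}

A gap remains for moderate deviations. For large $n$, Corollary \ref{cor:whp} and Theorem \ref{thm:lattice} place the largest value of $\Pr[s\ge3n]$ over $0/1$-polytopes in $\R^n$ between $\exp(-C\log^2n)$ and $C/\sqrt n$. We expect the first to be closer to the truth. We also leave open which moments of $s$ are polynomially bounded in terms of the normal cone parameter $\delta$ and the subdeterminants considered in \cite{BlackCriado}.

\begin{thebibliography}{99}

\bibitem{BaranyVu} I. B\'ar\'any and V. Vu, \emph{Central limit theorems for Gaussian polytopes}, Ann. Probab. \textbf{35} (2007), 1593--1621.

\bibitem{BlackCriado} A. E. Black and F. Criado, \emph{Random shadows of fixed polytopes}, arXiv:2406.06936 (2024).

\bibitem{Bonnet} G. Bonnet, D. Dadush, U. Grupel, S. Huiberts, and G. Livshyts, \emph{Asymptotic bounds on the combinatorial diameter of random polytopes}, Proceedings of SoCG 2022, arXiv:2112.13027.

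\bibitem{Borgwardt} K. H. Borgwardt, \emph{The simplex method: A probabilistic analysis}, Springer, 1987.

\bibitem{BrunschRoglin} T. Brunsch and H. R\"oglin, \emph{Improved smoothed analysis of multiobjective optimization}, J. ACM \textbf{62} (2015), arXiv:1111.1546.

\bibitem{CalkaYukich} P. Calka and J. E. Yukich, \emph{Variance asymptotics and scaling limits for Gaussian polytopes}, Probab. Theory Related Fields \textbf{163} (2015), 259--301.

\bibitem{ELR} G. Ewald, D. G. Larman, and C. A. Rogers, \emph{The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space}, Mathematika \textbf{17} (1970), 1--20.

\bibitem{GassSaaty} S. Gass and T. Saaty, \emph{The computational algorithm for the parametric objective function}, Naval Res. Logist. Quart. \textbf{2} (1955), 39--45.

\bibitem{NewtonShadows} P. Hrube\v s and A. Yehudayoff, \emph{Shadows of Newton polytopes}, Proceedings of CCC 2021.

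\bibitem{HugReitzner} D. Hug and M. Reitzner, \emph{Gaussian polytopes: variances and limit theorems}, Adv. in Appl. Probab. \textbf{37} (2005), 297--320.

\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert spaces}, Cambridge University Press, 1997.

\bibitem{Jottrand} L. Jottrand, \emph{Shadow boundaries of convex bodies}, Ph.D. thesis, University College London, 2012.

\bibitem{JuhnkePoullot} M. Juhnke and G. Poullot, \emph{Unimodality of the number of paths per length on polytopes: Examples, counterexamples, and a central limit theorem}, arXiv:2504.20739 (2025).

\bibitem{KelnerSpielman} J. A. Kelner and D. A. Spielman, \emph{A randomized polynomial-time simplex algorithm for linear programming}, Proceedings of STOC 2006.

\bibitem{KRSZ} U. H. Kortenkamp, J. Richter-Gebert, A. Sarangarajan, and G. M. Ziegler, \emph{Extremal properties of $0/1$-polytopes}, Discrete Comput. Geom. \textbf{17} (1997), 439--448.

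\bibitem{KratzLeon} M. F. Kratz and J. R. Le\'on, \emph{Hermite polynomial expansion for non-smooth functionals of stationary Gaussian processes: crossings and extremes}, Stochastic Process. Appl. \textbf{66} (1997), 237--252.

\bibitem{MoitraODonnell} A. Moitra and R. O'Donnell, \emph{Pareto optimal solutions for smoothed analysts}, SIAM J. Comput. \textbf{41} (2012), 1266--1284.

\bibitem{RenyiSulanke} A. R\'enyi and R. Sulanke, \emph{\"Uber die konvexe H\"ulle von $n$ zuf\"allig gew\"ahlten Punkten}, Z. Wahrscheinlichkeitstheorie verw. Gebiete \textbf{2} (1963), 75--84.

\bibitem{RoglinTeng} H. R\"oglin and S.-H. Teng, \emph{Smoothed analysis of multiobjective optimization}, Proceedings of FOCS 2009.

\bibitem{Schneider} R. Schneider, \emph{Convex bodies: The Brunn--Minkowski theory}, second ed., Cambridge University Press, 2014.

\bibitem{SpielmanTeng} D. A. Spielman and S.-H. Teng, \emph{Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time}, J. ACM \textbf{51} (2004), 385--463.

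\bibitem{Steenaerts} P. Steenaerts, \emph{Mittlere Schattengrenzenl\"ange konvexer K\"orper}, Results Math. \textbf{8} (1985), 54--77.

\bibitem{Talagrand87} M. Talagrand, \emph{Regularity of Gaussian processes}, Acta Math. \textbf{159} (1987), 99--149.

\bibitem{TalagrandBook} M. Talagrand, \emph{The generic chaining}, Springer, 2005.

\end{thebibliography}

\end{document}
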